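# Near-Optimal Replacement Policies for a Fleet Under Environment-Driven Degradation and Limited Crew Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the replacement, over $T$ periods, of $N$ units whose degradation is driven by a common exogenous environment. The environment may be any observable process that can be simulated. A crew performs a limited number of preventive replacements in each period. Failed units are replaced at once without using the crew, and there are no setup or downtime costs. Suppose that all replacement costs lie within a factor $\kappa$ of one another, and that the crew capacity in each period is either zero or at least $b$. For fixed $\kappa$ and $\epsilon$, we give a policy that is computable in time polynomial in $N$ and $T$ and whose expected cost is at most $(1+\epsilon)(1+(\kappa-1)/(2\sqrt b))$ times the optimum. For each rational $\kappa>1$, the order $1/\sqrt b$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the environment is a finite Markov chain. For units that differ only in their initial degradation, a convex relaxation is shown to be exact, and the ratio is $1+\epsilon$ for every crew size.

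## 1 Introduction

The turbines of a wind farm are exposed to the same weather and are maintained by the same crew. A severe season can bring many of them close to failure together, and the crew is then unable to reach them all. An operator who anticipates such congestion must replace some units early. Which units, and how early, depends on the condition of the entire fleet and on the future of the environment. The associated dynamic program has a state space that is exponential in the number of units, and the associated scenario tree is exponential in the number of periods.

The objective of this paper is to determine how close to optimal a polynomial-time policy for this problem can be. For a fixed ratio between replacement costs, we show that the smallest attainable relative error is of order $1/\sqrt b$, where $b$ is the crew capacity. This error does not grow with the size of the fleet, the horizon, or the complexity of the environment.

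Our starting point is the model of Ulukus, Kharoufeh and Maillart [16], in which one unit wears at a rate set by a finite Markov chain and fails at a fixed threshold. They prove that a threshold policy is optimal, and they name continuous environments and state-dependent costs among the directions for further work. Flory et al. [9] treat a partially observed environment. Abdul-Malak and Kharoufeh [1] and Soltani et al. [14] study several units in a shared environment, coupled by a setup cost rather than a crew limit. They obtain structural results and turn to value function approximations for large instances. For general resource-constrained systems in a random environment, Duran and Verloop [8] obtain asymptotic optimality when the population is large and the environment changes quickly. Brown and Zhang [5] obtain it for a shared exogenous signal as the population grows, using a relaxation whose size is exponential in the horizon unless the signal history is truncated. Swamy and Shmoys [15] give approximation schemes for multistage stochastic linear programs with a fixed number of stages.

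The closest algorithms are the recursive simulation methods of Goldberg and Chen [10] for optimal stopping, and of Cetin et al. [6] and Zhang and Jaillet [18] for multistage programs. The latter two evaluate the iterates of a stochastic gradient method only at the histories that are needed, an idea that we adopt. Their errors are additive, and their running time bounds are exponential in a power of the inverse accuracy. In a replacement problem, the optimal cost per unit and period is of the order of the reciprocal of a unit's lifetime. A direct application of these bounds to obtain a small relative error is therefore exponential in a power of the lifetime.

The guarantee proved here is multiplicative and places no condition on lifetimes, wear rates, or the mixing of the environment. We assume that the environment is observed and can be simulated, that reactive replacements do not use the crew, and that all replacement costs lie within a factor $\kappa$ of one another. If every nonzero crew capacity is at least $b$, our policy costs at most

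$$(1+\epsilon)\Big(1+\frac{\kappa-1}{2\sqrt b}\Big)$$

times the optimum, and for fixed $\kappa$ and $\epsilon$ it runs in polynomial time (Theorem 2). We complement this with a lower bound of the same order in $b$ (Theorem 4). For identical units, the underlying convex relaxation has no gap (Theorem 1), and the second factor disappears. The main step is a multiplicative update method that needs only $O(\log T)$ rounds, and whose evaluation cost grows by only a constant factor per round.

Section 2 describes the degradation process, and Section 3 formulates the decision problem. Section 4 develops the convex relaxation and its rounding. Section 5 presents the algorithm, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Degradation Model

The environment is a random path $\omega=(\omega_1,\ldots,\omega_T)$ with values in a Borel space, and its law is not affected by maintenance. The value $\omega_t$ is observed at the end of period $t$. We write $h_t=(\omega_1,\ldots,\omega_t)$ for the history.

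Unit $k\in\{1,\ldots,N\}$ has a failure threshold $\psi_k>0$ and a known initial degradation in $[0,\psi_k)$. If it begins period $t$ with degradation $v$, it ends the period with degradation $\varphi_{kt}(v)$. Here $\varphi_{kt}:[0,\infty)\to[0,\infty)$ is a non-decreasing function determined by $h_t$. A preventive replacement is scheduled at the start of a period and performed at its end, and it covers any failure during that period. If none is scheduled and the degradation at the end of the period is at least $\psi_k$, the unit is replaced reactively. Either kind of replacement resets the degradation to zero.

The dynamics of [16] are obtained by taking $\omega_t=(\tau_t,Z_t)$ and

$$\varphi_{kt}(v)=v+r_{k,Z_{t-1}}\tau_t ,$$

where $Z$ is the uniformized environment chain and $\tau_t$ is the exponential length of period $t$. The present model also allows continuous and non-Markovian environments. Observed unit-specific noise can be included in $\omega_t$.

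We write $[s,t]$ for the set of periods $\{s,\ldots,t\}$. The degradation process enters the analysis only through the following notion.

**Definition 1** *On a given path, $[s,t]$ is a life interval of unit $k$ if a copy of that unit which is new at the start of period $s$, and is left alone, reaches $\psi_k$ at the end of some period in $[s,t]$. For $s=1$, the copy starts from the initial degradation of unit $k$.*

Whether $[s,t]$ is a life interval is determined by $h_t$.

**Lemma 1** *Under any sequence of decisions, every life interval of unit $k$ contains a period at whose end unit $k$ is replaced.*

*Proof.* At the start of period $s$, the unit in service is at least as degraded as the copy in Definition 1. Since each $\varphi_{kt}$ is non-decreasing, this remains true until the unit is replaced. Hence it is replaced no later than the period in which the copy reaches $\psi_k$. ■

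## 3 Decision Process Formulation

In period $t$, at most $b_t$ preventive replacements may be scheduled, where $b_t$ is a nonnegative integer. A preventive replacement of unit $k$ costs $c_{kt}$. Both $b_t$ and $c_{kt}$ are determined by $h_{t-1}$. A reactive replacement of unit $k$ costs a constant $d_k$ and does not use the crew. After a choice of monetary unit, we assume

$$1\le c_{kt}\le d_k\le\kappa,\qquad b_t\in\{0\}\cup\{b,b+1,\ldots\}, \tag{1}$$

for some integer $b\ge1$. Periods with $b_t=0$ represent, for example, weather that prevents access to the site. Let $w_{kt}=d_k-c_{kt}\in[0,\kappa-1]$. We call the units *identical* if $\varphi_{kt}$, $\psi_k$, $c_{kt}$ and $d_k$ do not depend on $k$. Their initial degradation levels may differ.

A *plan* is a bounded array $x=(x_{kt})$ of nonnegative random variables in which $x_{kt}$ is a measurable function of $h_{t-1}$ and, possibly, of random seeds that are independent of $\omega$. A *policy* is a plan with values in $\{0,1\}$ such that $\sum_k x_{kt}\le b_t$ for all $t$. The value $x_{kt}=1$ schedules a preventive replacement. Let $V^*$ be the infimum, over all policies, of the expected total cost in periods $1,\ldots,T$. Discounting is treated in Corollary 2.

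The law of the environment is available through a simulator. Given a history $h$ and a seed $\xi$, it returns a complete path $\mathrm{Sim}(h,\xi)$ that extends $h$. When $\xi$ is drawn at random, this path has the conditional law of $\omega$ given $h$. We count a call to the simulator as $T$ operations. An arithmetic operation, a comparison, a uniform random draw, or an evaluation of $\varphi_{kt}$, $b_t$ or $c_{kt}$ counts as one.

## 4 Structural Results

This section extends the cost of a policy to a convex function of fractional plans, and then converts fractional plans back into policies. Covering constraints on life intervals are familiar in deterministic replacement models (see Almgren et al. [2]).

Fix a path. For a set $I$ of periods, let $x_k(I)=\sum_{t\in I}x_{kt}$, and let $|x|=\sum_{k,t}x_{kt}$. Define

$$R_k(x)=\max_{\mathcal D}\sum_{I\in\mathcal D}\big(1-x_k(I)\big), \tag{2}$$

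where $\mathcal D$ ranges over all families of pairwise disjoint life intervals of unit $k$, including the empty family. To price violations of the crew limit, define

$$\mu_{t\theta}(x)=\sum_{k:\,w_{kt}>\theta}x_{kt},\qquad O_t(x)=\int_0^{\kappa-1}\big(\mu_{t\theta}(x)-b_t\big)^+\,\mathrm d\theta .$$

If $x$ is a 0–1 array of requests and the crew serves the $b_t$ requests with the largest $w_{kt}$, then $O_t(x)$ is the sum of $w_{kt}$ over the requests left unserved. The *fluid cost* is

$$F(x)=\sum_{k,t}c_{kt}x_{kt}+\sum_t O_t(x)+\sum_k d_kR_k(x). \tag{3}$$

Let $\Phi(x)=\mathbb E F(x)$, and let $\Phi^*$ be the infimum of $\Phi$ over all plans.

**Proposition 1** *On every path, $F$ is convex, and $F(x)$ equals the realized cost whenever $x$ is a policy. In particular, $\Phi^*\le V^*$.*

*Proof.* Convexity is immediate from the definitions. For a policy $O_t(x)=0$, so it suffices to show that $R_k(x)$ is the number of reactive replacements of unit $k$. The service period of a unit that is replaced reactively is a life interval $I$ with $x_k(I)=0$, and these intervals are disjoint. Their number is therefore at most $R_k(x)$. Conversely, a term of (2) is positive only if $x_k(I)=0$, and then $I$ contains a reactive replacement by Lemma 1. ■

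Although (2) involves the whole path, the shortfall that it measures can be made up without knowledge of the future.

**Lemma 2** *For every plan $x$ there are $y_{kt}\ge0$, determined by $h_t$ and $x_{k1},\ldots,x_{kt}$, such that $\sum_t y_{kt}=R_k(x)$ and $x_k(I)+y_k(I)\ge1$ for every life interval $I$ of unit $k$.*

*Proof.* Let $Y_t$ be the maximum in (2) over families contained in $[1,t]$. Then $Y_0=0$, $Y_T=R_k(x)$, and

$$Y_t=\max\Big\{Y_{t-1},\ \max_{s:\,[s,t]\text{ is a life interval}}\big(Y_{s-1}+1-x_k([s,t])\big)\Big\}. \tag{4}$$

Set $y_{kt}=Y_t-Y_{t-1}$. ■

We round a plan by a random shift, a device used for broadcast scheduling by Bansal et al. [4]. The resulting loss of order $1/\sqrt b$ is the usual one for independent requests and a capacity of $b$ (cf. Yan [17]).

**Proposition 2** *Every plan $x$ can be converted, period by period, into a policy whose expected cost is at most*

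$$\Big(1+\frac{\kappa-1}{2\sqrt b}\Big)\Phi(x).$$

*Proof.* For each unit $k$, lay segments of lengths $x_{k1},y_{k1},x_{k2},y_{k2},\ldots$ end to end from the origin, each closed on the left and open on the right. Mark the points $W_k,W_k+1,W_k+2,\ldots$, where the $W_k$ are independent and uniform on $[0,1)$. Unit $k$ makes a *request* in period $t$ if its segment of length $x_{kt}$ contains a mark. This is known at the start of period $t$. The policy serves up to $b_t$ requests, in decreasing order of $w_{kt}$.

By Lemma 2, the segments belonging to a life interval have total length at least one, so they contain a mark. Thus the service period of a reactively replaced unit contains either an unserved request or a mark in a $y$-segment. Charge the cost $d_k$ to that request or mark. If $a$ denotes the 0–1 array of requests, the realized cost is at most

$$\sum_{k,t}c_{kt}a_{kt}+\sum_tO_t(a)+\sum_k d_k\cdot\#\{\text{marks of unit }k\text{ in }y\text{-segments}\}. \tag{5}$$

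Condition on the path and the plan. The expected number of marks in a segment equals its length. Hence the first and third terms of (5) have expectations no larger than the corresponding terms of (3).

For the second term, $A=\mu_{t\theta}(a)$ is a sum of independent Bernoulli variables with mean $\mu\le\mu_{t\theta}(x)$ and variance at most $\mu$. If $b_t=0$, then $\mathbb E(A-b_t)^+=\mu$. Otherwise put $D=|\mu-b_t|$. Squaring, and using $b_t-\mu\le2D\sqrt{b_t}$, shows that $\sqrt{\mu+D^2}\le D+\mu/\sqrt{b_t}$. Therefore

$$\mathbb E(A-b_t)^+=\frac{\mathbb E|A-b_t|+\mu-b_t}{2}\le\frac{\sqrt{\mu+D^2}+\mu-b_t}{2}\le(\mu-b_t)^++\frac{\mu}{2\sqrt b}.$$

Integrating over $\theta$ and summing over $t$, the conditional expectation of (5) is at most $F(x)+(\kappa-1)|x|/(2\sqrt b)$. Finally, $|x|\le F(x)$ by (1). ■

When the units are identical, one shift can serve the whole fleet, and nothing is lost.

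**Theorem 1** *If the units are identical, every plan $x$ can be converted, period by period, into a policy whose expected cost is at most $\Phi(x)$. Consequently, $V^*=\Phi^*$.*

*Proof.* Number the units in decreasing order of initial degradation. Use one sequence of segments, with lengths $\sum_kx_{k1},\sum_ky_{k1},\sum_kx_{k2},\ldots$, and one sequence of marks $W,W+1,\ldots$, where $W$ is uniform on $[0,1)$. Assign the marks to units $1,2,\ldots,N,1,2,\ldots$ in rotation. A unit makes a request in period $t$ if it owns a mark in the $x$-segment of that period.

A life interval $[s,t]$ with $s\ge2$ is common to all units. By Lemma 2 its segments have total length at least $N$, so they contain a mark of every unit. If $[1,t]$ is a life interval of unit $k$, it is also a life interval of units $1,\ldots,k-1$. Its segments then cover $[0,k)$ and contain the first mark of unit $k$. Hence the bound (5) remains valid.

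Let $\mu=\sum_kx_{kt}$. The number of marks in the $x$-segment of period $t$ is $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$, has mean $\mu$, and is at least the number of requests. If there are $j$ requests, period $t$ contributes $c_{1t}j+w_{1t}(j-b_t)^+$ to the first two terms of (5). This function is non-decreasing, and it is affine between consecutive integers. The expected contribution is therefore at most its value at $\mu$. The third term of (5) has expectation $\sum_kd_kR_k(x)$. This proves the first assertion, and the second follows from Proposition 1. ■

One consequence is that identical fleets in the same environment gain nothing by pooling their crews.

**Corollary 1** *Suppose the units are identical. Then $j$ copies of the fleet, exposed to the same path and sharing the capacities $jb_t$, have optimal cost $jV^*$.*

*Proof.* Operating the copies separately shows that the optimal cost is at most $jV^*$. Conversely, average any policy for the combined fleet over the $j$ copies. By convexity, the result is a plan for one copy whose fluid cost is at most $1/j$ times the cost of the policy. Now apply Theorem 1. ■

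The following example shows that Theorem 1 fails for units that respond differently to the environment.

**Example 1:** Three units have threshold 1 and initial degradation $1/2$, and $b_t=1$, $c_{kt}=1$, $d_k=6$, $T=4$. There is no wear in the first three periods. With probability $1/2$, a uniformly chosen pair of units is announced at the start of period 4, and each of the two gains wear $1/2$ in that period. Replacing $0$, $1$, $2$ or $3$ units in advance gives expected costs $7/2$, $5/2$, $7/3$ and $3$, so $V^*=7/3$. The plan that replaces half of each unit in advance, and the other half upon announcement, has $\Phi(x)=2$.

## 5 Approximation Algorithm

It remains to compute a nearly optimal plan. A plan has a coordinate for every history, so it cannot be stored. Instead, we define plans $x^0,x^1,\ldots$ recursively and show that any one coordinate can be evaluated quickly.

The plans are updated multiplicatively (see Arora et al. [3]), using sampled versions of the current iterate as in Grigoriadis and Khachiyan [11]. Since a coordinate can at most double in a round, most coordinates can be excluded from a sample after looking only at their early iterates. Recursive sampling with early termination is used in a related way by Kapralov et al. [12] to estimate the size of a matching.

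Fix $\epsilon\in(0,1]$ and set

$$H=\lceil20\kappa/\epsilon\rceil,\quad M=H^4,\quad B=H^6,\quad \eta=\frac1{\kappa H},\quad K=\big\lceil H^2(1+\ln(MT))\big\rceil .$$

On a given path, let $n_k$ be the number of failures of unit $k$ when it is never replaced preventively, and let $n=\sum_kn_k$. Using the corresponding service periods in (2) gives $R_k(x)\ge n_k-x_k([1,T])$. Hence

$$F(x)\ge\max\{n,|x|\}\qquad\text{for all }x\ge0. \tag{6}$$

Cut $[1,T]$ immediately after the $H$th, $2H$th, … of these failures, and call the pieces the *epochs* of unit $k$. Let $n_E\le H$ be the number of these failures in epoch $E$. By Lemma 1, at most $n_E$ disjoint life intervals fit in $E$. Let $R_{kE}(x)$ be the maximum in (2) over families contained in $E$. At most one member of a disjoint family straddles any given cut, so

$$R_k(x)\le\sum_ER_{kE}(x)+n_k/H. \tag{7}$$

We sample from two kinds of sets of coordinates, called *rows*. The *crew row* of a period $t$ with $b_t\ge1$ is $\{(k,t):1\le k\le N\}$, and its sampling rate is $\rho=M/b_t$. The *epoch row* of an epoch $E$ of unit $k$ is $\{(k,t):t\in E\}$, and its rate is $\rho=M$.

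Before the first period, draw simulator seeds $\xi_{-M},\ldots,\xi_{K-1}$ and uniform variables $U^i_{kt}$ on $(0,1]$ for $0\le i<K$. All are independent of one another and of $\omega$. The same seeds are used at every history. The plans are defined as follows, with Steps 1–3 performed for $i=0,\ldots,K-1$.

**Step 0:** For a history $h$ of length $t-1$, let $\chi_{kt}(h)=1$ if $n_k\ge1$ on at least one of the paths $\mathrm{Sim}(h,\xi_{-1}),\ldots,\mathrm{Sim}(h,\xi_{-M})$, and let $\chi_{kt}(h)=0$ otherwise. Set $x^0_{kt}=\chi_{kt}/(MT)$.

**Step 1:** For a row $L$ of rate $\rho$ on any path, define

$$L_j=\{(k,t)\in L:\ U^i_{kt}\le\rho\,2^{i-j}x^j_{kt}\},\qquad 0\le j\le i .$$

The row is *abandoned* in round $i$ if $|L_j|>4^{i-j}B$ for some $j<i$. Its *sample* is the array $\hat x$ that equals $\max\{x^i_{kt},1/\rho\}$ on $L_i$ and zero elsewhere.

**Step 2:** If $b_t=0$ or the crew row of period $t$ is abandoned, set $\pi^i_t=\kappa$. Otherwise set $\pi^i_t=\min\{\theta\ge0:\mu_{t\theta}(\hat x)\le b_t\}$, using the sample of that row. For each epoch row, select the empty family if the row is abandoned. Otherwise select a family attaining $R_{kE}(\hat x)$ for the sample of that row, with ties broken by a fixed rule. Let $\gamma^i_{kt}(\omega)$ be the indicator that $t$ lies in an interval selected for unit $k$ on the path $\omega$.

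**Step 3:** For a history $h$ of length $t-1$, set

$$g^i_{kt}(h)=c_{kt}+\min\{w_{kt},\pi^i_t\}-d_k\,\gamma^i_{kt}\big(\mathrm{Sim}(h,\xi_i)\big),\qquad x^{i+1}_{kt}=x^i_{kt}\,(1-\eta g^i_{kt}).$$

The output is $\bar x=K^{-1}\sum_{i=0}^{K-1}x^i$.

The crew price $\pi^i_t$ depends on the path only through $h_{t-1}$, so each $x^i$ is a plan. It depends only on the seeds of Step 0 and of rounds before $i$. Moreover, $|g^i_{kt}|\le\kappa$, and hence

$$0\le x^{i+1}_{kt}\le2x^i_{kt}. \tag{8}$$

The first lemma bounds the running time for every realization of the seeds.

**Lemma 3** *At any history, the values $\bar x_{1t},\ldots,\bar x_{Nt}$ can be computed in $N^2(HT)^{O(H^2\log H)}$ operations.*

*Proof.* To evaluate $g^i_{kt}(h)$ we must process two rows: the crew row at $h$, and the epoch row containing $(k,t)$ on the path $\mathrm{Sim}(h,\xi_i)$. By (8), $L_0\supseteq L_1\supseteq\cdots\supseteq L_i$. We find $L_0$ by evaluating $x^0$ on the whole row. Suppose $j<i$ and $x^j$ is known on $L_j$. If $|L_j|>4^{i-j}B$, we stop. Otherwise we evaluate $g^j$ recursively at the members of $L_j$, which yields $x^{j+1}$ on $L_j$ and hence the set $L_{j+1}$.

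The remaining work consists of finding the life intervals and epochs of one unit, evaluating $x^0$ on two rows, solving the recursion (4) on one epoch, and finding a weighted quantile. This takes $D=O(MT(N+T))$ operations. Thus the worst-case cost $G_i$ of one evaluation of $g^i$ satisfies

$$G_i\le D+2B\sum_{j<i}4^{i-j}G_j .$$

Put $C=8B+4$. Since $2B\sum_{j<i}4^{i-j}C^j=C^i-4^i$, induction gives $G_i\le DC^i$. The total cost is $O(NDC^K)$, and $C^K=(HT)^{O(H^2\log H)}$. ■

We next show that sampling and abandonment cause little error. On the true path $\omega$, let $\mathcal D^i_k$ be the union of the families selected for unit $k$ in round $i$, and define the affine function

$$\Lambda_i(x)=\sum_{k,t}c_{kt}x_{kt}+\sum_t\int_0^{\kappa-1}\mathbf 1\{\theta<\pi^i_t\}\big(\mu_{t\theta}(x)-b_t\big)\mathrm d\theta+\sum_kd_k\sum_{I\in\mathcal D^i_k}\big(1-x_k(I)\big).$$

Then $\Lambda_i\le F$, term by term. The coefficient of $x_{kt}$ in $\Lambda_i$ is

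$$c_{kt}+\min\{w_{kt},\pi^i_t\}-d_k\gamma^i_{kt}(\omega). \tag{9}$$

**Lemma 4** *The affine functions $\Lambda_i$ satisfy*

$$\sum_{i=0}^{K-1}\mathbb E\big[F(x^i)-\Lambda_i(x^i)\big]\le\frac{8\kappa}{H}\sum_{i=0}^{K-1}\Phi(x^i).$$

*Proof.* Fix $i$, and condition on $\omega$ and on all seeds used before round $i$. This fixes $x^0,\ldots,x^i$ and leaves the $U^i_{kt}$ independent and uniform. Put $z^i=\sum_{j<i}2^{j-i}x^j$, and write $z^i(L)$ for its total over a row $L$. Since $\mathbb E|L_j|\le\rho2^{i-j}x^j(L)$, Markov's inequality gives

$$\mathbb P(L\text{ is abandoned})\le\rho\,z^i(L)/B. \tag{10}$$

The sample $\hat x$ is defined whether or not the row is abandoned. Its entries on $L$ are independent, with means $x^i_{kt}$ and variances at most $x^i_{kt}/\rho$.

Consider first an epoch row $L$ of unit $k$, with epoch $E$. Its error is $R_{kE}(x^i)$ minus the value at $x^i$ of the selected family. If the row is abandoned, the error is at most $H$. Otherwise, let $\Gamma$ be the largest absolute partial sum of $\hat x-x^i$ along $E$. The values of any family at $\hat x$ and at $x^i$ differ by at most $2n_E\Gamma$, so the error is at most $4n_E\Gamma$. Doob's inequality gives

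$$\mathbb E\Gamma\le2\sqrt{x^i(L)/M}\le\big(1+x^i(L)\big)/\sqrt M .$$

By (10), the expected error of the row is therefore at most

$$\frac{4\big(n_E+Hx^i(L)\big)}{\sqrt M}+\frac{HM}{B}z^i(L). \tag{11}$$

Now consider the crew term of period $t$. There is no error if $b_t=0$. Otherwise, let $L$ be the crew row, fix $\theta$, and put $\mu=\mu_{t\theta}(x^i)$ and $\hat\mu=\mu_{t\theta}(\hat x)$. Then $\hat\mu$ has mean $\mu$ and variance $\sigma^2\le\mu b_t/M$. Unless the row is abandoned, $\theta<\pi^i_t$ holds exactly when $\hat\mu>b_t$. Hence

$$(\mu-b_t)^+-\mathbf 1\{\theta<\pi^i_t\}(\mu-b_t)\le b_t\mathbf 1\{L\text{ is abandoned}\}+|\mu-b_t|\,\mathbf 1\{|\hat\mu-\mu|\ge|\mu-b_t|\}.$$

If $\mu\ge b_t/2$, the last term has expectation at most $\sigma\le\mu\sqrt{2/M}$. If $\mu<b_t/2$, Chebyshev's inequality bounds its expectation by $\sigma^2/(b_t-\mu)\le2\mu/M$. By (10), the expected error at level $\theta$ is thus at most

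$$\frac{2x^i(L)}{\sqrt M}+\frac MB z^i(L). \tag{12}$$

Each coordinate lies in one epoch row and at most one crew row. Combining (7), (11) and (12), and removing the conditioning, we obtain

$$\mathbb E\big[F(x^i)-\Lambda_i(x^i)\big]\le\kappa\,\mathbb E\Big[\frac nH+\frac{4n+(4H+2)|x^i|}{H^2}+\frac{H+1}{H^2}|z^i|\Big]\le\frac\kappa H\big(6\Phi(x^i)+2\mathbb E|z^i|\big),$$

where the last step uses (6) and $H\ge6$. The result follows because $\sum_i|z^i|\le\sum_i|x^i|\le\sum_iF(x^i)$. ■

The next lemma is a form of the standard bound for multiplicative updates. It concerns a single coordinate, whose subscripts we omit.

**Lemma 5** *If $0\le u\le\chi$, then*

$$\sum_{i=0}^{K-1}g^i(x^i-u)\le\frac{x^0+u\ln(MT)}{\eta}+K\eta\kappa^2u .$$

*Proof.* If $\chi=0$, both sides vanish. Otherwise $x^0=1/(MT)$, and the update gives $\eta\sum_ig^ix^i=x^0-x^K$. Since $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$,

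$$-\eta\sum_ig^i\le\ln x^K+\ln(MT)+K\eta^2\kappa^2 .$$

Multiply this by $u$, add the preceding identity, and use $u\ln x^K\le x^K$. ■

We can now prove the main result.

**Theorem 2** *Assume (1), and let $\epsilon\in(0,1]$ and $H=\lceil20\kappa/\epsilon\rceil$. Given a simulator of the environment, one can implement a randomized policy that uses $N^2(HT)^{O(H^2\log H)}$ operations per period and has expected cost at most*

$$(1+\epsilon)\Big(1+\frac{\kappa-1}{2\sqrt b}\Big)V^*.$$

*If the units are identical, the expected cost can be made at most $(1+\epsilon)V^*$ with the same running time.*

*Proof.* The conversions in Proposition 2 and Theorem 1 take $O(N^2T^2)$ operations per period. By those results, Proposition 1 and Lemma 3, it suffices to prove that $\Phi(\bar x)\le(1+\epsilon)\Phi^*$.

Let $x^*$ be a plan without seeds and with values in $[0,1]$. The infimum of $\Phi$ over such plans is $\Phi^*$, since one may condition on the seeds and since truncation at one does not increase $F$. Put $u_{kt}=\chi_{kt}x^*_{kt}$ and $q_{kt}=\mathbb P(n_k\ge1\mid h_{t-1})$.

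Lowering a coordinate $x_{kt}$ cannot increase the first two terms of (3). It increases $R_k$ by at most the amount removed, and $R_k$ vanishes identically when $n_k=0$. Given $h_{t-1}$, the event $\{\chi_{kt}=0,\ n_k\ge1\}$ has probability $q_{kt}(1-q_{kt})^M\le1/M$. By (6), it follows that

$$\Phi(u)\le\Phi(x^*)+\frac\kappa M\mathbb E|x^*|\le\Big(1+\frac\kappa H\Big)\Phi(x^*). \tag{13}$$

Also, $\mathbb E\chi_{kt}\le M\,\mathbb P(n_k\ge1)$, so that

$$\mathbb E|x^0|\le\mathbb En\le\Phi(x^*),\qquad\mathbb E|u|\le\Phi(x^*). \tag{14}$$

Now condition on $h_{t-1}$, on the seeds used before round $i$, and on the array $U^i$. This fixes $x^i_{kt}-u_{kt}$, the price $\pi^i_t$, and the function $\gamma^i_{kt}(\cdot)$, none of which depends on $\xi_i$. Under this conditioning, $\mathrm{Sim}(h_{t-1},\xi_i)$ and $\omega$ have the same law. Hence $g^i_{kt}$ has the same conditional mean as the coefficient (9), and

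$$\mathbb E\big[\Lambda_i(x^i)-\Lambda_i(u)\big]=\mathbb E\sum_{k,t}g^i_{kt}\,(x^i_{kt}-u_{kt}). \tag{15}$$

Let $\bar\Phi=K^{-1}\sum_{i<K}\Phi(x^i)$. Average (15) over $i$, and apply Lemmas 4 and 5 together with $\Lambda_i(u)\le F(u)$. This gives

$$\Big(1-\frac{8\kappa}H\Big)\bar\Phi\le\Phi(u)+\frac{\mathbb E|x^0|+\ln(MT)\,\mathbb E|u|}{\eta K}+\eta\kappa^2\,\mathbb E|u|\le\Big(1+\frac{3\kappa}H\Big)\Phi(x^*),$$

where the second inequality follows from (13), (14) and the choice of $\eta$ and $K$. Since $\kappa/H\le\epsilon/20$, we have $\bar\Phi\le(1+\epsilon)\Phi(x^*)$. By convexity, $\Phi(\bar x)\le\bar\Phi$. Taking the infimum over $x^*$ completes the proof. ■

The discounted, infinite-horizon criterion of [16] is covered up to an arbitrarily small additive term. That paper charges a reactive replacement one period later than we do, so our $d_k$ corresponds to its $\lambda c_2$.

**Corollary 2** *Suppose the horizon is infinite and the costs of period $t$ are multiplied by $\lambda^{t-1}$, where $0<\lambda<1$. For any $\delta\in(0,1)$, Theorem 2 holds with $\delta$ added to the cost bounds and with*

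$$T=\Big\lceil\frac1{1-\lambda}\ln\frac{\kappa N}{(1-\lambda)\delta}\Big\rceil .$$

*Proof.* Add to the environment an independent, observed termination that occurs with probability $1-\lambda$ after each period. After termination there is no wear and $b_t=0$. The undiscounted $T$-period problem in this environment is equivalent to the discounted $T$-period problem, whose optimal cost is at most the infinite-horizon optimum. Follow the policy of Theorem 2 along the unterminated history, and make no preventive replacements after period $T$. The cost after period $T$ is at most $\kappa N\lambda^T/(1-\lambda)\le\delta$. ■

## 6 A Matching Lower Bound

This section shows that no polynomial-time method is likely to remove the term of order $1/\sqrt b$ in Theorem 2. The proof converts a constant gap in a combinatorial problem into a fluctuation of order $\sqrt b$ in the demand for the crew. Charikar et al. [7] use an amplification of this kind for discrepancy minimization.

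An instance of three-dimensional matching consists of three disjoint classes of $m$ elements each, and a set of triples having one element from each class. A matching is a set of disjoint triples, and it is perfect if it has $m$ members. We use the following result.

**Theorem 3** *(Petrank [13]). There are constants $\Delta$ and $\beta_0>0$ such that, for instances in which every element lies in at most $\Delta$ triples, it is NP-hard to distinguish those having a perfect matching from those in which every matching has at most $(1-\beta_0)m$ triples.*

**Theorem 4** *For every rational $\kappa>1$ there is a constant $\zeta>0$ such that, for every fixed integer $b\ge1$, it is NP-hard to approximate $V^*$ within a factor $1+\zeta/\sqrt b$. This holds even if $b_t=b$, $c_{kt}=1$, $d_k=\kappa$, the horizon is given in unary, and wear accumulates at rates set by an explicitly given finite Markov chain. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm implements a policy with this ratio on all such instances.*

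*Proof.* Take an instance as in Theorem 3. We may assume that every element lies in some triple. Double the size of each class by adding disjoint triples on new elements, and let $m$ now denote the new class size. The gap becomes $\beta=\beta_0/2$, and at least half of the elements of each class lie in exactly one triple. Identify each class with the integers modulo $m$.

*Construction.* Take $b$ copies of the instance, and create a unit for every triple in every copy, so that $bm\le N\le\Delta bm$. Each unit has threshold 1 and initial degradation $1/2$. Let $T=N+m$. The first $N$ periods are calm, with no wear and no information.

The environment then draws a class $a\in\{1,2,3\}$ and shifts $v_1,\ldots,v_b$ modulo $m$, uniformly and independently. For $e=0,\ldots,m-1$, let group $e$ contain, from each copy $l$, the units whose triple has the element $e+v_l$ in class $a$. The groups partition the fleet. Each group is *struck* independently with probability $p=2/(\kappa+1)$.

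The struck groups occupy one period each, consecutively and in increasing order of $e$. The state $(a,v,e)$ is revealed at the start of the period. During that period, each unit of group $e$ gains wear $1/2$ and no other unit wears. After the last struck group there is no further wear. This environment is a Markov chain with at most $N+3m^{b+1}+1$ states, and for fixed $b$ it can be written down in polynomial time.

A unit that has been replaced never fails. An original unit fails when its group is struck, unless it is replaced in that period. Put $\alpha=1-p$ and $V_0=N-\alpha bm$, and note that $p(\kappa-1)=2\alpha$.

*A perfect matching exists.* During the calm periods, replace every unit outside the matching, in every copy. Each group then holds exactly $b$ original units, and the crew can replace them all if the group is struck. Hence $V^*\le N-bm+pbm=V_0$.

*Every matching has at most $(1-\beta)m$ triples.* Consider any policy, which we may take to be without seeds. Let $V_0+X$ be its expected cost, and let $\mathcal A$ be the set of original units that it keeps through the calm periods. Let $A_e$ be the number of members of $\mathcal A$ in group $e$. We first show that

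$$X\ge\frac\alpha4\,\mathbb E\sum_e|A_e-b|. \tag{16}$$

Say that the *turn* of group $e$ comes when all struck groups of smaller index have had their periods. Let $A'_e$ be the number of original units in group $e$ at its turn, and let $S_e$ indicate that it is struck. Then $S_e$ is independent of $A'_e$. Let $D_e$ be the number of original units of later groups that are replaced during the period of group $e$, with $D_e=0$ if $S_e=0$. Thus $\sum_eD_e=\sum_e(A_e-A'_e)$.

Exactly $N-\sum_eA'_e$ original units are replaced before their turn. If group $e$ is struck, at most $b-D_e$ of its original units can be replaced preventively. The realized cost is therefore at least

$$N-\sum_eA'_e+\sum_eS_e\big[A'_e+(\kappa-1)(A'_e+D_e-b)^+\big],$$

and so

$$X\ge\mathbb E\sum_e\big[-\alpha(A'_e-b)+(\kappa-1)S_e(A'_e+D_e-b)^+\big]. \tag{17}$$

Let $Q=\mathbb E\sum_e|A'_e-b|$. Dropping $D_e$ from (17) and using $p(\kappa-1)=2\alpha$ gives $X\ge\alpha Q$. On the other hand, $S_e(A'_e+D_e-b)^+\ge D_e-|A'_e-b|$, so (17) also gives

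$$X\ge(\kappa-1)\,\mathbb E\sum_eD_e-(\alpha+\kappa-1)Q .$$

Since $\kappa-1\ge\alpha$, it follows that $\mathbb E\sum_eD_e\le X/\alpha+2Q\le3X/\alpha$. Hence $\mathbb E\sum_e|A_e-b|\le Q+\mathbb E\sum_eD_e\le4X/\alpha$, which is (16).

It remains to bound the right-hand side of (16). Let $f_{la}(e)+1$ be the number of triples of $\mathcal A$ in copy $l$ that contain element $e$ of class $a$. Copy $l$ contributes $m+\sum_ef_{l1}(e)$ triples to $\mathcal A$, and deleting at most $\sum_{a,e}f_{la}(e)^+$ of them leaves a matching. Therefore $\sum_{a,e}|f_{la}(e)|\ge\beta m$ for every $l$. Consequently, there is a class $a$ for which $\sum_{l,e}|f_{la}(e)|\ge\beta bm/3$.

Condition on the environment drawing this class, and fix $e$. Then $Y=A_e-b$ is the sum of the independent variables $f_l=f_{la}(e+v_l)$. They take integer values in $[-1,\Delta-1]$, and $\sum_l\mathbb E|f_l|\ge\beta b/3$. The added triples ensure that $\mathbb P(f_l\le0)\ge1/2$. If $f'_l$ is an independent copy of $f_l$, then

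$$\operatorname{Var}f_l=\tfrac12\mathbb E(f_l-f'_l)^2\ge\mathbb E f_l^+\cdot\mathbb P(f'_l\le0)\ge\tfrac12\mathbb Ef_l^+ .$$

Thus $\mathbb E|f_l|=2\mathbb Ef_l^+-\mathbb Ef_l\le4\operatorname{Var}f_l-\mathbb Ef_l$. Summing over $l$, with $\sigma^2=\operatorname{Var}Y$, we find

$$\beta b/3\le4\sigma^2+|\mathbb EY| .$$

If $|\mathbb EY|\ge\beta b/6$, then $\mathbb E|Y|\ge\beta b/6$. Otherwise $\sigma^2\ge\beta b/24$. The centered variable $Y_0=Y-\mathbb EY$ satisfies $\mathbb EY_0^4\le3\sigma^4+\Delta^2\sigma^2\le4\Delta^2b\sigma^2$. In this case, Hölder's inequality gives

$$\mathbb E|Y|\ge\frac12\mathbb E|Y_0|\ge\frac{\sigma^3}{2\sqrt{\mathbb EY_0^4}}\ge\frac{\sigma^2}{4\Delta\sqrt b}\ge\frac{\beta\sqrt b}{96\Delta}.$$

The last bound therefore holds in both cases. The class $a$ is drawn with probability $1/3$, and $V_0\le\Delta bm$. Hence (16) yields

$$X\ge\frac{\alpha\beta m\sqrt b}{1152\Delta}\ge\frac{2\zeta}{\sqrt b}V_0,\qquad\text{where }\zeta=\frac{\alpha\beta}{2304\Delta^2}.$$

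It is thus NP-hard to distinguish $V^*\le V_0$ from $V^*\ge(1+2\zeta/\sqrt b)V_0$.

Finally, every realized cost lies in $[0,\kappa NT]$. Polynomially many simulated runs of a polynomial-time policy with ratio $1+\zeta/\sqrt b$ would therefore distinguish the two cases with high probability. ■

For an explicit Markov chain with rational data and additive wear, the algorithm of Section 5 computes with rationals of polynomial length and uses its uniform variables only in comparisons with such rationals. Generating their bits as needed gives expected polynomial bit complexity. Theorems 2 and 4 thus apply to a common class of instances. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the ratios attainable in polynomial time on this class, for fixed $b$ and rational $\kappa>1$, lies between

$$1+\frac{\zeta}{\sqrt b}\qquad\text{and}\qquad1+\frac{\kappa-1}{2\sqrt b}.$$

## 7 Conclusions

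We have studied the replacement of a fleet that degrades in a shared environment and competes for a limited crew. For a fixed ratio between replacement costs, a simulator of the environment suffices to come within a factor $1+O(1/\sqrt b)$ of the optimal cost in polynomial time, and this order is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The remaining error is due to differences among the units. When they are identical, the convex relaxation is exact and any fixed relative accuracy is attainable.

The results classify the complexity of the problem and do not yet give a practical procedure. The exponent of $T$ in Theorem 2 is of order $(\kappa/\epsilon)^2$, up to a logarithm, and we have not tested the algorithm numerically. It is open whether the running time can be made polynomial in $1/\epsilon$ and $\kappa$ as well. The analysis also relies on failed units being replaced at bounded cost without the crew. Models in which failed units wait for the crew and accumulate downtime, or in which each visit carries a setup cost, will require further ideas.

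## References

[1] D. T. Abdul-Malak and J. P. Kharoufeh. Optimally replacing multiple systems in a shared environment. *Probability in the Engineering and Informational Sciences*, 32(2):179–206, 2018.

[2] T. Almgren, N. Andréasson, M. Patriksson, A.-B. Strömberg, A. Wojciechowski, and M. Önnheim. The opportunistic replacement problem: Theoretical analyses and numerical tests. *Mathematical Methods of Operations Research*, 76(3):289–319, 2012.

[3] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[4] N. Bansal, D. Coppersmith, and M. Sviridenko. Improved approximation algorithms for broadcast scheduling. *SIAM Journal on Computing*, 38(3):1157–1174, 2008.

[5] D. B. Brown and J. Zhang. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research*, 70(5):3015–3033, 2022.

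[6] S. Cetin, Y. Chen, D. A. Goldberg, and Y. Zhang. Online stochastic packing with general correlations. arXiv preprint, 2025.

[7] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2011.

[8] S. Duran and I. M. Verloop. Asymptotic optimal control of Markov-modulated restless bandits. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2(1), 2018.

[9] J. A. Flory, J. P. Kharoufeh, and D. T. Abdul-Malak. Optimal replacement of continuously degrading systems in partially observed environments. *Naval Research Logistics*, 62(5):395–415, 2015.

[10] D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[11] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2):53–58, 1995.

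[12] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[13] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4(2):133–157, 1994.

[14] M. Soltani, J. P. Kharoufeh, and A. Khademi. Structured replacement policies for offshore wind turbines. *Probability in the Engineering and Informational Sciences*, published online 2023.

[15] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4):975–1004, 2012.

[16] M. Y. Ulukus, J. P. Kharoufeh, and L. M. Maillart. Optimal replacement policies under environment-driven degradation. *Probability in the Engineering and Informational Sciences*, 26(3):405–424, 2012.

[17] Q. Yan. Mechanism design via correlation gap. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2011.

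[18] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv preprint, 2025.
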